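\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\Max}{\mathcal{M}}
\newcommand{\Gad}{\mathcal{G}}
\newcommand{\Spl}{\mathcal{S}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\supp}{\Vdash}
\newcommand{\IPL}{\mathsf{IPL}}
\newcommand{\KC}{\mathsf{KC}}
\newcommand{\LC}{\mathsf{LC}}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\Horn}{\mathsf{H}}
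\newcommand{\At}{\mathrm{At}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\emptyset}{\varnothing}

\title[Four Logics from Atomic Rules]{Four Logics from Atomic Rules:\\
A Classification for Sandqvist's Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sandqvist's base-extension semantics yields classical logic when bases consist
of Horn clauses, and intuitionistic logic when they consist of hereditary Harrop
clauses. We determine what else it can yield. A \emph{language} is any set of
quantifier-free propositional hereditary Harrop clauses that is closed under
permutations of the atoms, and its bases are its subsets. We prove that, for
every language, the logic generated by the valid formulae is intuitionistic
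logic, Jankov's logic, G\"odel--Dummett logic, classical logic, or inconsistent.
Each of the four consistent logics is exactly the set of valid formulae of some
language, so these are the only consistent logics that are sound and complete
for the semantics over a language. For languages containing the Horn clauses,
we characterise intuitionistic completeness by a test on Kripke models with at
most two points. For the Horn clauses extended by second-level rule schemata,
we read the logic off the syntax of the schemata.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\emph{Base-extension semantics} (B-eS) explains the connectives through a
relation of support between formulae and \emph{bases}, which are sets of
inference rules for atoms. The clauses defining support do not by themselves
settle which logic results. If the rules simply pass from atoms to an atom, the
logic is classical~\cite{Sandqvist2009,Makinson2014}. If they may also discharge
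hypotheses, it is intuitionistic~\cite{Sandqvist2015}.

Gheorghiu~\cite{Gheorghiu2026} puts this dependence in the terms of logic
programming. A base is a program, so each programming language $\Lang$ has its
own notion of $\Lang$-validity; Horn clauses give one of Sandqvist's logics and
hereditary Harrop formulae give the other. He points out that this is not well
understood. One might expect a richer language to validate fewer formulae, but
that is no reason for these two logics in particular to appear. There are
continuum many logics between them, and a great many languages between the two
that produce them. Which logics can a choice of language produce?

We show that there are exactly four consistent ones. By a language we mean any
set of quantifier-free clauses, of any depth of nesting, that is closed under
permutations of the atoms. As in Sandqvist's papers, a base is any set of the
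permitted clauses, finite or infinite. We keep his definition of support
throughout. Our main result (Theorem~\ref{thm:main}) is that the valid formulae
of a language, once closed under substitution and modus ponens, form either the
inconsistent logic or one of
\[
  \IPL \;\subset\; \KC \;\subset\; \LC \;\subset\; \CPL .
\]
Here $\IPL$ and $\CPL$ are intuitionistic and classical propositional logic,
$\KC = \IPL + (\lnot p \lor \lnot\lnot p)$ is Jankov's logic, and
$\LC = \IPL + ((p \to q) \lor (q \to p))$ is G\"odel--Dummett logic. Each of the
four is exactly the set of valid formulae of some language. It suffices to add
at most one schema to the Horn clauses:
\[
\begin{array}{l|c}
  \text{additional schema} & \text{valid formulae} \\ \hline
  \text{none} & \CPL \\
  (p \to q) \to p & \LC \\
  ((p \to q) \to r) \land (q \to p) \land ((q \to z) \to q) & \KC \\
  (p \to q) \to q & \IPL
\end{array}
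\]
No language gives the logic of here-and-there, any other non-classical logic of
finite depth, Kreisel--Putnam logic, or Medvedev's logic.

The proof explains why the list is short. If the logic is not classical, some
base must be able to say that one atom is dense over another. If the logic does
not contain $\LC$, some base must be able to say that an atom splits into two
complementary parts. Since the language treats all atoms alike, such a base can
be copied and used wherever it is needed. Density alone then builds every finite
chain, while density and splitting together define conjunction and implication.
What remains is whether splitting is available at falsum, and this separates
$\KC$ from $\IPL$.

We also determine which language gives which logic in two broad cases. A
language containing the Horn clauses gives $\IPL$ exactly when it passes a test
on Kripke models with at most two points (Theorem~\ref{thm:ipl}). If it extends
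the Horn clauses by schemata of the second-level form that Sandqvist uses, then
a syntactic test tells whether its valid formulae are $\IPL$, $\LC$, $\CPL$, or
not closed under substitution (Theorem~\ref{thm:second}).

That the form of the atomic rules affects the logic was stressed by de~Campos
Sanz, Piecha and Schroeder-Heister~\cite{Sanz2014}. Stafford, Piecha and
Schroeder-Heister~\cite{Stafford2025} compare two types of atomic system. They
obtain $\CPL$ and $\IPL$ from elimination-style clauses such as Sandqvist's, and
intermediate logics from introduction-style clauses. Barroso-Nascimento,
Chakrabarty and Pimentel~\cite{Barroso2026} give a B-eS for $\KC$ in a different
framework, whose bases consist of rules on atomic sequents and whose support
relation is indexed by atomic resources. We know of no earlier result that
limits the logics obtainable as the form of the rules ranges over all
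possibilities. The method of simulating a few canonical relations with auxiliary
atoms is in the spirit of Schaefer's dichotomy theorem~\cite{Schaefer1978}.
Other debts are recorded where they arise.

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:lp} defines languages and collects what we need about Kripke
models of clauses. Section~\ref{sec:bes} defines support and represents it in a
Kripke model. Section~\ref{sec:gadgets} shows that the failure of a logical law
forces a language to express density or splitting.
Section~\ref{sec:completeness} turns this expressive power into completeness
theorems and proves the classification. Section~\ref{sec:languages} realises the
four logics and gives the two tests. Section~\ref{sec:extensions} describes what
is left open.

\section{Logic Programming}
\label{sec:lp}

Fix a countably infinite set $\At$ of atoms. Formulae are built from atoms and
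$\bot$ by $\land$, $\lor$ and $\to$, with the usual abbreviations $\lnot$,
$\top$ and $\lra$. A formula is \emph{positive} if it does not contain $\bot$,
and it is \emph{over} a set $X$ if its atoms lie in $X$. We write
$\Gamma \vdash \varphi$ for intuitionistic derivability from a set $\Gamma$ of
hypotheses. Two formulae are \emph{$\Gamma$-equivalent} if $\Gamma$ derives
their biconditional.

A \emph{model of} $\Gamma$ is a Kripke model in which $\Gamma$ holds at every
point. A \emph{classical model} is a one-point model, which we identify with its
set of true atoms. We use the Kripke completeness and finite model property of
$\IPL$. We also use that $\LC$ is strongly complete for linear Kripke models,
and that every formula outside $\LC$ fails in a finite linearly ordered Heyting
algebra~\cite{Dummett1959,CZ1997}.

\begin{definition}[Clause]
A \emph{clause} is a formula built from atoms by $\land$ and $\to$. It is
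\emph{Horn} if it has the form $\bigwedge P \to q$, with $P$ a finite set of
atoms and $q$ an atom. It is \emph{second-level} if it has the form
$\bigwedge \Pi \to r$, with $\Pi$ a finite set of Horn clauses and $r$ an atom.
An implication with an empty antecedent is read as its consequent.
\end{definition}

Up to equivalence, clauses are the disjunction-free definite formulae of the
propositional hereditary Harrop language. Goal-directed search for an atom $p$
from a program $P$ succeeds exactly when $P \vdash p$~\cite{Miller1991}, so we
use $\vdash$ for derivability in programs as well. Second-level clauses are the
atomic rules of~\cite{Sandqvist2015}. Nothing is lost by omitting disjunctive
goals. A clause containing them can be replaced by a conjunction of clauses, one
for each way of choosing disjuncts, without changing which atomic queries
succeed.

\begin{definition}[Language]
A \emph{language} is a set $\Lang$ of clauses that is closed under all
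permutations of $\At$. We write $\Horn$ for the language of Horn clauses. For a
set $R$ of clauses, $\Horn[R]$ consists of $\Horn$ and all \emph{instances} of
members of $R$, obtained by substituting atoms, not necessarily distinct, for
atoms.
\end{definition}

A language need not contain the Horn clauses, or even the atoms. As each clause
is finite, a language is closed under injective renamings of atoms.

We need two standard facts about Kripke models. The first is one half of
K\"ohler's duality~\cite{Kohler1981}; compare~\cite[Lemma~20]{BCGJ}.

\begin{lemma}[Transfer]
\label{lem:transfer}
Let $K$ be a Kripke model, $N$ a poset, and $f$ a partial map from $N$ to $K$.
Suppose that, for each $u \in \operatorname{dom} f$, the map $f$ sends
$\{u' \in \operatorname{dom} f : u' \ge u\}$ onto $\{k \in K : k \ge f(u)\}$.
Make an atom true at $w \in N$ iff it is true at $f(u)$ for all
$u \in \operatorname{dom} f$ with $u \ge w$. Then the same equivalence holds for
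every clause.
\end{lemma}

\begin{proof}
By induction on the clause; only $D \to D'$ needs comment. Suppose that
$D \to D'$ holds at $f(u)$ for all $u \ge w$ in the domain, and that $D$ holds
at $w' \ge w$. For each $u \ge w'$ in the domain, $D$ holds at $f(u)$, and hence
so does $D'$. Thus $D'$ holds at $w'$. Conversely, suppose that $D \to D'$ holds
at $w$, that $u \ge w$ is in the domain, and that $D$ holds at $k \ge f(u)$.
Choose $u' \ge u$ with $f(u') = k$. Every domain point above $u'$ is sent above
$k$, so $D$ holds at $u'$. Then $D'$ holds at $u'$, and hence at $k$.
\end{proof}

\begin{lemma}[Full points]
\label{lem:full}
Let $Y$ be a set of atoms, and let $U$ be an upward-closed set of points of a
Kripke model at which every atom of $Y$ is true.
\begin{enumerate}
\item Every positive formula over $Y$ holds throughout $U$, and deleting $U$
does not change its truth value at any other point.
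\item If a set $\Delta$ of clauses does not derive the atom $z$, but derives
$z \to y$ for each atom $y$ occurring in $\Delta$, then $\Delta$ has a classical
model in which $z$ is false.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is an induction on the formula. For (2), let $\Delta_0 \subseteq \Delta$
be finite. Take a finite model of $\Delta_0$, and of $z \to y$ for its atoms
$y$, whose root is the only point refuting $z$. By (1) the other points may be
deleted. Now apply classical compactness.
\end{proof}

\section{Base-extension Semantics}
\label{sec:bes}

\begin{definition}[Base and support]
Let $\Lang$ be a language. A \emph{base} is a subset of $\Lang$. Support is
defined by Figure~\ref{fig:support}, in which $\BasC$ ranges over bases. A
formula is \emph{valid} if every base supports it, and $\Val(\Lang)$ is the set
of valid formulae.
\end{definition}

\begin{figure}[t]
\hrule\vspace{2mm}
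\begin{align*}
  &\supp_{\Bas} p &&\text{iff}\quad \Bas \vdash p \\
  &\supp_{\Bas} \varphi \land \psi &&\text{iff}\quad
     \supp_{\Bas} \varphi \text{ and } \supp_{\Bas} \psi \\
  &\supp_{\Bas} \varphi \to \psi &&\text{iff}\quad
     \text{for all } \BasC \supseteq \Bas,\ \supp_{\BasC} \varphi
     \text{ implies } \supp_{\BasC} \psi \\
  &\supp_{\Bas} \varphi \lor \psi &&\text{iff}\quad
     \text{for all } \BasC \supseteq \Bas \text{ and } p \in \At, \\
  & &&\qquad\ \supp_{\BasC} \varphi \to p \text{ and }
     \supp_{\BasC} \psi \to p \text{ imply } \supp_{\BasC} p \\
  &\supp_{\Bas} \bot &&\text{iff}\quad \supp_{\Bas} p \text{ for all } p \in \At
\end{align*}
\vspace{1mm}\hrule
\caption{Sandqvist's support clauses.}
\label{fig:support}
\end{figure}

Bases may be infinite, as they are for Sandqvist. In~\cite{Gheorghiu2026} they
are instead finite programs with a quantifier over atoms. We return to the
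difference in Section~\ref{sec:extensions}.

A base $\Max$ is \emph{$s$-maximal}, for an atom $s$, if $\Max \nvdash s$ and
every base properly extending $\Max$ derives $s$. By Zorn's lemma, every base
that does not derive $s$ has an $s$-maximal extension. An $s$-maximal base
contains each $D \in \Lang$ for which $\Max \cup \{D\} \nvdash s$. Let $W$ be
the Kripke model whose points are the bases that are $s$-maximal for some $s$,
ordered by inclusion, with $\Max \models p$ iff $\Max \vdash p$. We shall often
use the following immediate consequence of the definition:
\begin{equation}
\label{eq:max}
  \text{if $\Max$ is $s$-maximal and $\Max \not\models \varphi$, then
  $\Max \models \varphi \to s$.}
\end{equation}
The next lemma adapts Makinson's use of maximal bases in the classical
case~\cite{Makinson2014}.

\begin{lemma}[Representation]
\label{lem:rep}
$\supp_{\Bas} \varphi$ iff $\Max \models \varphi$ for all $\Max \in W$ with
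$\Max \supseteq \Bas$.
\end{lemma}

\begin{proof}
By induction on $\varphi$. For atoms and $\bot$, use the existence of maximal
extensions; $\land$ is immediate. For $\varphi \to \psi$, one direction follows
by taking $\BasC$ in $W$, and the other by modus ponens at each point of $W$
above $\BasC$. The same argument establishes the claim for $\varphi \to p$ and
$\psi \to p$, so we may use it in the case of $\varphi \lor \psi$. If
$\varphi \lor \psi$ holds at all points above $\Bas$, its support condition
follows by disjunction elimination in $W$. If it fails at an $s$-maximal
$\Max \supseteq \Bas$, then by~\eqref{eq:max} the support condition fails for
$\BasC = \Max$ and $p = s$.
\end{proof}

So the formulae supported by a base are closed under $\vdash$, and
$\Val(\Lang)$ is the set of formulae true throughout $W$. In particular
$\IPL \subseteq \Val(\Lang)$. But $\Val(\Lang)$ need not be closed under
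substitution.

\begin{definition}[Logic of a language]
A \emph{logic} is a set of formulae that contains $\IPL$ and is closed under
modus ponens and substitution. We write $\Log(\Lang)$ for the least logic
containing $\Val(\Lang)$.
\end{definition}

\begin{example}
\label{ex:consistent}
If $\Lang = \At$, the points of $W$ are the sets $\At \setminus \{s\}$. Then
$p \lor q$ is valid for distinct atoms $p$ and $q$, and $\Log(\Lang)$ is
inconsistent. On the other hand, $\Horn \subseteq \Lang$ implies
$\Val(\Lang) \subseteq \CPL$. For let $\varphi$ be false in a classical model
$T$, which we may take to be different from $\At$. The base
$T \cup \{p \to y : p \notin T,\ y \in \At\}$ supports $p$ for $p \in T$ and
$\lnot p$ for $p \notin T$, so it supports $\lnot\varphi$. It does not support
$\bot$, so it does not support $\varphi$.
\end{example}

\section{Density and Splitting}
\label{sec:gadgets}

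A formula outside $\Log(\Lang)$ is invalid, so some base refutes it. Our plan is
to choose such formulae so that the refuting bases are useful. The obstacle is
that a base may support a clause without deriving it, since the language may be
unable to state the hypotheses of the clause. We begin by recovering the two
simplest kinds of hypothesis.

\begin{definition}[Adequacy]
A language is \emph{$n$-adequate} if the following hold for every set $\Gamma$
of formulae that derives at least $n$ atoms.
\begin{enumerate}
\item[(F)] For each atom $r$ there is a base $\Eq$ such that $\Eq \vdash r$ and
$\Gamma \cup \{r\}$ derives every member of $\Eq$.
\item[(I)] For all atoms $a$ and $z$ such that at least $n$ atoms are
$\Gamma$-equivalent to $z$, there is a base $\Eq$ such that
$\Eq \vdash a \lra z$ and $\Gamma \cup \{a \lra z\}$ derives every member of
$\Eq$.
\end{enumerate}
It is \emph{adequate} if it is $n$-adequate for some $n$.
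\end{definition}

Every language containing $\Horn$ is $0$-adequate.

\begin{lemma}
\label{lem:levels}
Suppose that \textup{(F)} holds for $n$, and that the base $\Bas$ derives at
least $n$ atoms. Then $\Bas$ supports a Horn clause iff it derives it, and
$\Bas$ supports every second-level clause that it derives.
\end{lemma}

\begin{proof}
A derivable Horn clause is plainly supported. Suppose that
$\supp_{\Bas} \bigwedge P \to q$. By (F), some base extending $\Bas$ has the
same consequences as $\Bas \cup P$. It supports $\bigwedge P$, so it derives
$q$. Hence $\Bas \vdash \bigwedge P \to q$. Finally, suppose that
$\Bas \vdash \bigwedge\Pi \to r$. An extension of $\Bas$ that supports the
members of $\Pi$ derives them, by what we have just shown, and so derives $r$.
\end{proof}

\begin{lemma}
\label{lem:adequate}
If $\Log(\Lang)$ is consistent, then $\Lang$ is adequate.
\end{lemma}

\begin{proof}
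The formula $p \to q$ is invalid, so some finite base $\Eq_1$ derives $p$. Let
$k$ be the number of atoms in $\Eq_1$. Every clause is derivable from the set of
its atoms. So (F) holds for $n \ge k$: rename $p$ to $r$, and rename the other
atoms of $\Eq_1$ injectively to atoms that $\Gamma$ derives.

For distinct atoms, the formula
$(t_1 \land \dots \land t_k \land \lnot q \land \lnot r) \to q$ is invalid, as
it has a substitution instance equivalent to $\bot$. Hence some $q$-maximal base
$\Max$ supports its antecedent. By Lemma~\ref{lem:levels}, $\Max$ derives
$q \to y$ and $r \to y$ for every atom $y$. By~\eqref{eq:max} and the same
lemma, it derives $y \to q$ for every atom $y$ that it does not derive. So each
atom is derivable from $\Max$ or $\Max$-equivalent to $q$, and $r$ is of the
second kind.

Take a finite $\Eq_2 \subseteq \Max$ with $\Eq_2 \vdash q \lra r$. Let $\Delta$
consist of the atoms of $\Eq_2$ that $\Max$ derives, together with $y \lra q$
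for its remaining atoms $y$. By induction, each clause in these atoms is
derivable from $\Delta$ or $\Delta$-equivalent to $q$. The second alternative is
impossible for a member of $\Eq_2$, because $\Max$ derives $\Delta$ and does not
derive $q$. So $\Delta$ derives every member of $\Eq_2$.

Now let $n$ be at least $k$ and at least the number of atoms in $\Eq_2$. To
obtain (I) for $a \neq z$, rename $\Eq_2$ injectively. Send $q$ to $z$ and $r$
to $a$, the other underivable atoms to atoms $\Gamma$-equivalent to $z$, and the
derivable atoms to atoms that $\Gamma$ derives. For $a = z$, take
$\Eq = \emptyset$.
\end{proof}

The classification turns on two relations, \emph{density} and \emph{splitting}:
\begin{align*}
  \De(p,q) &\;=\; (q \to p) \land ((p \to q) \to p), \\
  \Sp(a,b,z) &\;=\; (a \lra (b \to z)) \land (b \lra (a \to z)).
\end{align*}
Relations of this kind appear in Carai and Ghilardi's axioms for existentially
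closed Brouwerian semilattices~\cite{CaraiGhilardi}, from which we borrow the
names. Note that $\De(p,q)$ derives $(p \to q) \lra q$, and that $\Sp(a,b,z)$ is
equivalent to the conjunction of
\begin{equation}
\label{eq:sp}
  z \to a, \quad z \to b, \quad (a \land b) \to z, \quad
  (a \to z) \to b, \quad (b \to z) \to a .
\end{equation}

\begin{definition}[Gadget]
A \emph{density gadget} for distinct atoms $(p,q)$ is a base $\Gad$ such that
$\Gad \vdash \De(p,q)$, $\Gad \nvdash p$, and, for each atom $y$ occurring in
$\Gad$,
\[
  \Gad \vdash q \to y, \qquad\text{and either}\quad
  \Gad \vdash y \quad\text{or}\quad \Gad \vdash y \to p .
\]
A \emph{splitting gadget} for distinct atoms $(a,b,z)$ is a base $\Spl$ such
that $\Spl \vdash \Sp(a,b,z)$, $\Spl \nvdash a$ and $\Spl \nvdash b$. It is
\emph{strict} if $\Spl \vdash z \to y$ for each atom $y$ occurring in $\Spl$.
The atoms of a gadget other than the designated ones are \emph{auxiliary}.
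\end{definition}

A gadget may be infinite. Any injective renaming of a gadget is again a gadget.

\begin{proposition}[Existence of gadgets]
\label{prop:gadgets}
Suppose that $\Lambda = \Log(\Lang)$ is consistent.
\begin{enumerate}
\item If $\Lambda \neq \CPL$, then $\Lang$ has a density gadget.
\item If $\LC \not\subseteq \Lambda$, then $\Lang$ has a splitting gadget.
\item If $\KC \not\subseteq \Lambda$, then $\Lang$ has a strict splitting gadget.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Lang$ be $n$-adequate. With new and distinct atoms $t_i$ and $u_i$, put
\[
  \rho(z) = t_1 \land \dots \land t_n \land
  (u_1 \lra z) \land \dots \land (u_n \lra z).
\]
If $(\rho(z) \land \chi) \to \chi'$ belongs to $\Lambda$, then so does
$\chi \to \chi'$, by substituting $\top$ for each $t_i$ and $z$ for each $u_i$.
A base that supports $\rho(z)$ derives it, by Lemma~\ref{lem:levels}. We claim:
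\begin{itemize}
\item[($*$)] if $\Bas$ supports $\rho(z)$, $z \to a$ and $(a \to z) \to b$, then
$\Bas \vdash (a \to z) \to b$.
\end{itemize}
Indeed $\Bas \vdash z \to a$, so by (I) some base extending $\Bas$ has the same
consequences as $\Bas \cup \{a \to z\}$. That base supports $a \to z$, and
therefore derives $b$.

(1) The formula $(\rho(q) \land \lnot q \land \De(p,q)) \to p$ is not in
$\Lambda$. Otherwise, removing $\rho$ and putting $q = \bot$ would give
$\lnot\lnot p \to p$, and $\CPL$ is the only consistent logic containing this
formula. So some $p$-maximal base $\Gad$ supports the antecedent. It derives
$q \to y$ for all $y$ by Lemma~\ref{lem:levels}, and it derives
$(p \to q) \to p$ by ($*$). If $\Gad \nvdash y$, then $\Gad \vdash y \to p$
by~\eqref{eq:max} and Lemma~\ref{lem:levels}.

(2) The formula $(\rho(z) \land \Sp(a,b,z)) \to (a \lor b)$ is not in $\Lambda$.
For $\Sp(u \to z, (u \to z) \to z, z)$ is a theorem of $\IPL$, so otherwise
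$\Lambda$ would contain
\begin{equation}
\label{eq:stone}
  (u \to z) \lor ((u \to z) \to z).
\end{equation}
With $u = p$ and $z = p \land q$, this implies $(p \to q) \lor (q \to p)$. Hence
some $\Spl \in W$ supports $\rho(z)$ and $\Sp(a,b,z)$ but derives neither $a$
nor $b$. It derives the clauses~\eqref{eq:sp} by Lemma~\ref{lem:levels} and
($*$).

(3) Add $\lnot z$ to the antecedent used in (2). If the result were in
$\Lambda$, we would obtain~\eqref{eq:stone} with $z = \bot$, which axiomatises
$\KC$. The base $\Spl$ now supports $\lnot z$ as well, so it derives $z \to y$
for every $y$.
\end{proof}

We have no control over what a gadget says about its auxiliary atoms. The next
lemma shows that it nevertheless says nothing new about any other atoms. It is
a relative of interpolation for clauses~\cite{Renardel1989}, but we need to
allow disjunction on one side.

\begin{lemma}[Amalgamation]
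\label{lem:amalg}
Let $\Gad$ be a gadget whose auxiliary atoms do not occur in $\Gamma$ or $\chi$.
Suppose that $\Gamma$ derives the formula $\De(p,q)$ or $\Sp(a,b,z)$ for which
$\Gad$ is a gadget. If $\Gad$ is a splitting gadget that is not strict, suppose
also that $\chi$ and the members of $\Gamma$ are positive. Then
$\Gamma \cup \Gad \vdash \chi$ implies $\Gamma \vdash \chi$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma \nvdash \chi$, and let $\Gamma_0 \subseteq \Gamma$ and
$\Gad_0 \subseteq \Gad$ be finite. Take a finite model $N$ of $\Gamma_0$, and of
the relevant formula $\De(p,q)$ or $\Sp(a,b,z)$, in which $\chi$ fails
somewhere. We construct a model $N^*$ of $\Gamma_0 \cup \Gad_0$ in which $\chi$
still fails. For an atom $x$, let $N_x$ be the set of maximal points among those
of $N$ that refute $x$. Let $Y$ consist of the atoms of $\Gad_0$ and the
designated atoms.

\emph{Density.} The gadget derives $\Gad_0$, $\De(p,q)$ and all $q \to y$ for
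$y \in Y$, but not $p$. So these clauses have a finite model $K$ whose root $k$
is the only point refuting $p$. By Lemma~\ref{lem:full} we may delete the points
at which $q$ holds. The set $K' = K \setminus \{k\}$ is then still non-empty,
since $(p \to q) \to p$ holds at $k$.

In $N$, the formula $\De(p,q)$ ensures that $p$ holds on $N_q$, and that each
point of $N_p$ lies strictly below a point of $N_q$. Form $N^*$ by replacing
each $m \in N_q$ with a copy of the poset $K'$, whose points are related to all
outside points as $m$ was. Collapsing the copies is a p-morphism from $N^*$ onto
$N$. Pull back along it the values of $p$, $q$ and the atoms of $\Gamma_0$ and
$\chi$. Then $\Gamma_0$ holds throughout $N^*$, and $\chi$ fails somewhere.

Let $f$ send $N_p$ to $k$, and each copy of $K'$ identically to $K'$. No domain
point outside a given copy lies above a point of that copy. The domain points
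strictly above a point of $N_p$ form a non-empty union of copies. So $f$
satisfies the hypothesis of Lemma~\ref{lem:transfer}. The valuation that it
induces makes $p$ false exactly at or below the points of $N_p$, and $q$ false
exactly at or below the points of the copies. These are the values that $p$ and
$q$ already have. Giving the auxiliary atoms their induced values therefore
makes $\Gad_0$ true throughout $N^*$.

\emph{Splitting.} In any finite model of $\Sp(a,b,z)$, a maximal point refuting
$z$ satisfies exactly one of $a$ and $b$. Moreover, a point refuting $a$ refutes
$b \to z$, so it lies at or below a maximal point refuting $z$ at which $b$
holds and $a$ fails. The same is true with $a$ and $b$ exchanged.

As $\Gad \nvdash a$, there is thus a finite model $K_a$ of $\Gad_0$ and
$\Sp(a,b,z)$ whose root satisfies $b$, refutes $a$, and is the only point
refuting $z$. Choose $K_b$ symmetrically, and let $K'_a$ and $K'_b$ be these
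models without their roots. If the gadget is strict, Lemma~\ref{lem:full} allows
us to take $K'_a = K'_b = \emptyset$.

Form $N^*$ from $N$ by placing $K'_a$ above exactly the points that refute $a$,
and $K'_b$ above exactly those that refute $b$. At the new points, make $a$,
$b$, $z$ and all atoms of $\Gamma_0$ and $\chi$ true. Either there are no new
points or all the formulae concerned are positive. So, by
Lemma~\ref{lem:full}, $\Gamma_0$ holds throughout $N^*$ and $\chi$ still fails.

Let $f$ be the identity on the new points. Let it send $m \in N_z$ to the root
of $K_a$ if $m$ refutes $a$, and to the root of $K_b$ otherwise. Then $f$
satisfies the hypothesis of Lemma~\ref{lem:transfer}, as a map into the disjoint
union of $K_a$ and $K_b$. By the observations on maximal points above, it
induces the existing values of $a$, $b$ and $z$. Again we give the auxiliary
atoms their induced values.
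\end{proof}

Finally, the two relations determine conjunction and implication. Recall that a
\emph{Brouwerian semilattice} is a meet-semilattice with a top element and an
operation $\to$ such that $x \land y \le z$ iff $x \le y \to z$. We read $\De$
and $\Sp$ as relations on it, which hold when the corresponding term equals the
top element.

\begin{lemma}
\label{lem:hom}
A map $\eta$ between Brouwerian semilattices that preserves the relations $\De$
and $\Sp$ preserves $\land$ and $\to$.
\end{lemma}

\begin{proof}
Let $x \le y$, and put $a = y \to x$, $b = a \to x$ and $c = b \to y$. We claim
that
\begin{equation}
\label{eq:three}
  \Sp(a,b,x), \qquad \Sp(c,b,y), \qquad \De(c,a).
\end{equation}
The first is the identity $((y \to x) \to x) \to x = y \to x$. Since
$a \land b \le x \le y$, we have $a \le c$. Hence
$(c \to y) \land a \le y \land a \le x$, that is, $c \to y \le b$. The reverse
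inequality is clear, and this gives the second. For the third, $y \le c$ gives
$c \to a \le y \to a = a \le c$.

Conversely, for any five elements, \eqref{eq:three} implies that
$x = a \land b \le c \land b = y$ and that
\[
  y \to x = c \to (b \to x) = c \to a = a .
\]
So $\eta$ is monotone, and $\eta(y \to x) = \eta(y) \to \eta(x)$ whenever
$x \le y$.

Now take any $u$ and $w$, and let $m = u \land w$. From $w \le u \to m$ we get
$\eta(w) \le \eta(u) \to \eta(m)$. With monotonicity, this gives
$\eta(m) = \eta(u) \land \eta(w)$. Finally,
$\eta(u \to w) = \eta(u \to m) = \eta(u) \to \eta(m) = \eta(u) \to \eta(w)$.
\end{proof}

\section{Completeness and Classification}
\label{sec:completeness}

Throughout this section, until Theorem~\ref{thm:main}, $\Lang$ is adequate.
Being closed under permutations, it determines a language over any countably
infinite set of atoms, and bijections between such sets preserve validity. When
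showing that a formula is invalid, we may therefore introduce countably many new
atoms as we go, and at the end take $\At$ to consist of exactly the atoms used.

For a set $\Gamma$ of formulae, let
$\Bas(\Gamma) = \{D \in \Lang : \Gamma \vdash D\}$. Conditions (F) and (I) give
at once:
\begin{itemize}
\item[($\dagger$)] if $\Gamma$ derives infinitely many atoms, then
$\Bas(\Gamma)$ derives each of them, and it derives $a \lra z$ whenever $\Gamma$
does and infinitely many atoms are $\Gamma$-equivalent to $z$.
\end{itemize}

The following lemma is the core of Sandqvist's completeness
proof~\cite{Sandqvist2015}. We need it for clauses that the base merely derives,
since they may not belong to the language.

\begin{lemma}[Flattening]
\label{lem:flat}
Let $\Bas$ derive infinitely many atoms. Let $\Sigma$ be a set of formulae
closed under subformulae, and assign to each $\psi \in \Sigma$ an atom
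$\psi^\flat$, with $p^\flat = p$. Suppose that $\Bas$ derives the following, for
all relevant members of $\Sigma$ and every atom $y$:
\begin{gather*}
  (\psi \land \chi)^\flat \lra (\psi^\flat \land \chi^\flat), \qquad
  (\psi \to \chi)^\flat \lra (\psi^\flat \to \chi^\flat), \qquad
  \bot^\flat \to y, \\
  \psi^\flat \to (\psi \lor \chi)^\flat, \qquad
  \chi^\flat \to (\psi \lor \chi)^\flat, \\
  \bigl((\psi \lor \chi)^\flat \land (\psi^\flat \to y) \land
  (\chi^\flat \to y)\bigr) \to y .
\end{gather*}
Then $\supp_{\Bas} \psi \lra \psi^\flat$ for every $\psi \in \Sigma$.
\end{lemma}

\begin{proof}
Each displayed formula is equivalent to a conjunction of second-level clauses.
By Lemmas~\ref{lem:levels} and~\ref{lem:rep}, it holds at every $\Max \in W$
above $\Bas$. Let such an $\Max$ be $s$-maximal. Taking $y = s$, we see that
$\bot^\flat$ fails at $\Max$. Using~\eqref{eq:max} as well, we see that
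$(\psi \lor \chi)^\flat$ holds at $\Max$ iff $\psi^\flat$ or $\chi^\flat$ does.
The lemma follows by induction on $\psi$.
\end{proof}

\begin{proposition}
\label{prop:lc}
If $\Lang$ has a density gadget, then $\Val(\Lang) \subseteq \LC$.
\end{proposition}

\begin{proof}
Let $\varphi \notin \LC$. Take a valuation $v$ of its atoms in a finite chain
$c_0 < \dots < c_m < 1$ with $v(\varphi) \neq 1$. Extend $v$ to a countable set
$X$ of atoms so that each value is taken infinitely often, and choose $x_i$ with
$v(x_i) = c_i$. Let $\Gamma$ be the set of formulae over $X$ with value $1$. It
contains $\De(x_{i+1},x_i)$ for each $i < m$. Obtain $\Gamma'$ by adding a
density gadget for each pair $(x_{i+1},x_i)$, with new auxiliary atoms. By
Lemma~\ref{lem:amalg}, $\Gamma'$ derives no further formulae over $X$.

Put $\Bas = \Bas(\Gamma')$. It contains the gadgets, so it derives each
$\De(x_{i+1},x_i)$. By ($\dagger$), it derives the atoms of $X$ of value $1$ and
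the equivalences between atoms of $X$ of equal value. Hence, for $x,x' \in X$,
it derives $x \to x'$ if $v(x) \le v(x')$, and $(x \to x') \lra x'$ otherwise.
It also derives $x_0 \to y$ for every atom $y$; for auxiliary $y$ this follows
from the definition of a gadget.

For compound $\psi$ over $X$, and for $\psi = \bot$, let $\psi^\flat$ be an atom
of $X$ with value $v(\psi)$. The hypotheses of Lemma~\ref{lem:flat} hold. The
last of them holds for every $y$ because $(\psi \lor \chi)^\flat$ is
$\Bas$-equivalent to $\psi^\flat$ or to $\chi^\flat$. As
$\Gamma' \nvdash \varphi^\flat$, the base $\Bas$ does not support $\varphi$.
\end{proof}

With both gadgets we can do much more. Their auxiliary atoms must themselves be
brought under control, which calls for an iteration.

\begin{lemma}[Simulation]
\label{lem:sim}
Suppose that $\Lang$ has a density gadget and a splitting gadget. Let
$\mathcal{F}$ be the class of positive formulae; if the splitting gadget is
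strict, $\mathcal{F}$ may instead be the class of all formulae. Let $\Gamma_0$
be a set of $\mathcal{F}$-formulae over a finite non-empty set $X_0$. Then there
are a countably infinite set $X \supseteq X_0$ of atoms and a set
$\Gamma \supseteq \Gamma_0$ of $\mathcal{F}$-formulae over $X$ such that:
\begin{enumerate}
\item every $\mathcal{F}$-formula over $X_0$ derivable from $\Gamma$ is
derivable from $\Gamma_0$;
\item every $\mathcal{F}$-formula over $X$ is $\Gamma$-equivalent to infinitely
many atoms of $X$;
\item $\Bas(\Gamma)$, formed over the atoms $X$, derives every clause over $X$
that $\Gamma$ derives.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $X_i$ and $\Gamma_i$, obtain $\Gamma_{i+1}$ by adding:
\begin{itemize}
\item for each $\mathcal{F}$-formula $\psi$ over $X_i$, the formula
$x \lra \psi$, where $x$ is a new atom;
\item for each pair or triple of distinct atoms of $X_i$ for which $\Gamma_i$
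derives $\De$ or $\Sp$, a copy of the corresponding gadget, with new auxiliary
atoms.
\end{itemize}
Let $X_{i+1}$ be $X_i$ together with the new atoms, and let $X$ and $\Gamma$ be
the unions. Make the countably many additions at each stage one at a time. Each
is conservative for $\mathcal{F}$-formulae over the atoms already present: a
definition by substitution, and a gadget by Lemma~\ref{lem:amalg}. Since
derivations are finite, (1) follows. Property (2) holds by construction.

Put $\Bas = \Bas(\Gamma)$. Consider two Brouwerian semilattices: the
$\mathcal{F}$-formulae over $X$ modulo $\Gamma$-equivalence, and the clauses
over $X$ modulo $\Bas$-equivalence. By (2), every element of the first is the
class of an atom. By (2) and ($\dagger$), sending the class of an atom in the
first to its class in the second gives a well-defined map $\eta$. If $\De$ or
$\Sp$ holds of some elements of the first, we may represent them by distinct
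atoms. Some $\Gamma_i$ then derives the relation for these atoms, and the
corresponding gadget is contained in $\Bas$. So $\eta$ preserves both relations.
By Lemma~\ref{lem:hom} it is a homomorphism. It therefore sends the class of
each clause to the class of the same clause, and the top element to the top
element. This is (3).
\end{proof}

\begin{proposition}
\label{prop:ipl}
If $\Lang$ has a density gadget and a strict splitting gadget, then
$\Val(\Lang) = \IPL$.
\end{proposition}

\begin{proof}
Let $\varphi \notin \IPL$. Apply Lemma~\ref{lem:sim} to the class of all
formulae, with $\Gamma_0 = \emptyset$ and with $X_0$ containing the atoms of
$\varphi$. Take $\At = X$, and let $\psi^\flat$ be an atom $\Gamma$-equivalent
to $\psi$, with $p^\flat = p$. The clauses listed in Lemma~\ref{lem:flat} are
derivable from $\Gamma$, and hence from $\Bas(\Gamma)$. Since
$\Gamma \nvdash \varphi^\flat$, the base $\Bas(\Gamma)$ does not support
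$\varphi$.
\end{proof}

If the splitting gadget is not strict, simulation is available only for positive
formulae. Falsum must then be added afterwards, below everything else. The
reduction to positive formulae in the next proof goes back to
Jankov~\cite{Jankov1968}.

\begin{proposition}
\label{prop:kc}
If $\Lang$ has a density gadget and a splitting gadget, then
$\Val(\Lang) \subseteq \KC$.
\end{proposition}

\begin{proof}
Let $\varphi \notin \KC$. Then $\varphi$ does not follow from the formulae
$\lnot p \lor \lnot\lnot p$ for its atoms $p$. So these atoms can be divided
into sets $Y$ and $Z$ such that
\[
  \Theta = \{\lnot\lnot p : p \in Y\} \cup \{\lnot p : p \in Z\}
\]
does not derive $\varphi$. By adding a new atom to $Y$, we may assume that
$Y \neq \emptyset$. The set $\Theta$ derives the double negation of every
positive formula over $Y$. It follows by induction that every formula over
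$Y \cup Z$ is $\Theta$-equivalent to $\bot$ or to a positive formula over $Y$.
Hence there is a positive formula $\pi$ over $Y$ with
$\Theta \vdash \varphi \to \pi$ and $\pi \notin \IPL$; if $\varphi$ is
$\Theta$-equivalent to $\bot$, any atom of $Y$ will do. It suffices to find a
base that supports $\Theta$ but not $\pi$.

\emph{The positive part.} With new atoms $e$ and $d$, let
\[
  \Gamma_0 = \{\De(e,d)\} \cup \{e \to p : p \in Y\}.
\]
Then $\Gamma_0 \nvdash \pi$. To see this, add a greatest point to a countermodel
of $\pi$, make $Y$ true there, make $e$ true there alone, and make $d$ false
everywhere; now use Lemma~\ref{lem:full}. Apply Lemma~\ref{lem:sim} to the
positive formulae, with $X_0 = Y \cup \{e,d\}$, to obtain $X$ and $\Gamma$ with
$X \cap Z = \emptyset$. Then $\Gamma \nvdash \pi$.

\emph{Adding falsum.} Choose a countably infinite set $O \supseteq Z$ of atoms
disjoint from $X$, fix $o \in O$, and put
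\[
  \Gamma' = \Gamma \cup \{\lnot o' : o' \in O\} \cup \{\lnot\lnot x : x \in X\}.
\]
Then $\Gamma' \nvdash \pi$: add a greatest point satisfying all of $X$ to a
model of $\Gamma$ refuting $\pi$, and make the atoms of $O$ false everywhere.
Let $U = \{u \in X : \Gamma \vdash u \to d\}$. For each $u \in U$ we have
$\Gamma' \vdash \De(u,o)$. Obtain $\Gamma''$ by adding a density gadget for each
such pair $(u,o)$, with new auxiliary atoms. By Lemma~\ref{lem:amalg},
$\Gamma'' \nvdash \pi$.

Take $\At$ to be the set of all the atoms now present, and put
$\Bas = \Bas(\Gamma'')$. This base contains the new gadgets, and derives every
clause over $X$ that $\Gamma$ derives. By ($\dagger$), all atoms of $O$ are
$\Bas$-equivalent.

\emph{The base supports $\Theta$.} We claim that $\Bas \vdash o \to y$ for every
atom $y$. For $y \in O$ we have just seen this, and for the new auxiliary atoms
it holds by the definition of a gadget. For $y \in X$, choose $u \in X$ that is
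$\Gamma$-equivalent to $y \land d$. Then $u \in U$, and $\Bas$ derives $o \to u$
and $u \to y$. So $\Bas$ supports $\lnot o$, and hence $\lnot p$ for $p \in Z$.
Since $d \in U$, Lemma~\ref{lem:levels} shows that $\Bas$ supports $\De(d,o)$,
and therefore $\lnot\lnot d$. It also supports $d \to p$ for $p \in Y$, so it
supports $\lnot\lnot p$.

\emph{The base does not support $\pi$.} Let $\Sigma$ be the set of positive
formulae over $Y$, and let $\psi^\flat \in X$ be $\Gamma$-equivalent to $\psi$,
with $p^\flat = p$. The only hypothesis of Lemma~\ref{lem:flat} still to be
checked is the last, for $y \notin X$. For such $y$, the definition of a density
gadget shows that $\Bas \vdash y$ or $\Bas \vdash y \to d$. In the first case
there is nothing to prove. In the second, note that $\Gamma_0 \vdash e \to \psi$
for every $\psi \in \Sigma$, so $\Bas \vdash e \to \psi^\flat$. From the
hypothesis $\psi^\flat \to y$ we then obtain, in turn, $e \to y$, $e \to d$, $e$
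by $\De(e,d)$, and finally $y$. So Lemma~\ref{lem:flat} applies. Since
$\Gamma'' \nvdash \pi^\flat$, the base $\Bas$ does not support $\pi$.
\end{proof}

\begin{theorem}[Classification]
\label{thm:main}
For every language $\Lang$, the logic $\Log(\Lang)$ is $\IPL$, $\KC$, $\LC$,
$\CPL$, or inconsistent. If $\Horn \subseteq \Lang$, it is one of the first
four.
\end{theorem}

\begin{proof}
Suppose that $\Lambda = \Log(\Lang)$ is consistent and is not $\CPL$. Then
$\Lang$ is adequate by Lemma~\ref{lem:adequate}, and has a density gadget by
Proposition~\ref{prop:gadgets}. Note that any logic containing $\Val(\Lang)$
contains $\Lambda$.

If $\LC \subseteq \Lambda$, then $\Lambda = \LC$ by Proposition~\ref{prop:lc}.
If not, $\Lang$ has a splitting gadget, and $\Lambda \subseteq \KC$ by
Proposition~\ref{prop:kc}. If moreover $\Lambda \neq \KC$, then $\Lang$ has a
strict splitting gadget, and $\Lambda = \IPL$ by Proposition~\ref{prop:ipl}. The
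last assertion follows from Example~\ref{ex:consistent}.
\end{proof}

\section{Soundness and the Four Languages}
\label{sec:languages}

We now show that all four logics occur as sets of valid formulae, with no need
to close under substitution. Every language in this section contains $\Horn$.
It is therefore $0$-adequate, and Lemma~\ref{lem:levels} applies to all of its
bases.

For sets $X$ and $Y$ of atoms, let $\langle X \cap Y, Y\rangle$ be the two-point
Kripke model whose root satisfies the atoms in $X \cap Y$ and whose upper point
satisfies those in $Y$.

\begin{theorem}[Intuitionistic completeness]
\label{thm:ipl}
Let $\Lang \supseteq \Horn$ be a language. Then $\Val(\Lang) = \IPL$ if and only
if both of the following hold:
\begin{enumerate}
\item some clause of $\Lang$ has classical models $X$ and $Y$ such that
$X \cap Y$ is not a model of it;
\item some clause of $\Lang$ has classical models $X$ and $Y$ such that
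$\langle X \cap Y, Y\rangle$ is not a model of it.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Val(\Lang) = \IPL$. Proposition~\ref{prop:gadgets} gives a strict
splitting gadget $\Spl$. Neither $\Spl \cup \{a\}$ nor $\Spl \cup \{b\}$ derives
$z$. So, by Lemma~\ref{lem:full}, $\Spl$ has a classical model $X$ containing
$a$ but not $b$, and a classical model $Y$ containing $b$ but not $a$. The
clause $(a \to z) \to b$ is derivable from $\Spl$, and it fails both in
$X \cap Y$ and in $\langle X \cap Y, Y\rangle$. Hence each of these refutes some
member of $\Spl$.

Conversely, let $D_1$ and $D_2$, with their pairs of models, witness (1) and
(2). Let $D_i[a,b]$ consist of a copy of $D_i$ on new atoms, together with Horn
clauses that make each new atom derivable, equivalent to $a$, equivalent to $b$,
or equivalent to $z$, according as the original atom lies in $X \cap Y$, in
$X \setminus Y$, in $Y \setminus X$, or in neither set. Put
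\[
  \Spl = \{z \to a,\ z \to b,\ (a \land b) \to z\}
  \cup D_1[a,b] \cup D_2[a,b] \cup D_2[b,a].
\]
Making exactly one of $a$ and $b$ true, and $z$ false, gives a classical model
of $\Spl$. So $\Spl$ derives neither $a$ nor $b$. It derives $z \to y$ for each
of its atoms $y$.

Suppose that $\Spl \nvdash (a \to z) \to b$. Take a finite model of $\Spl$ and
$a \to z$ whose root is the only point refuting $b$. Every point satisfying $a$
satisfies $z$, and may be deleted by Lemma~\ref{lem:full}. If only the root
remains, it evaluates the copy of $D_1$ as $X \cap Y$ does. Otherwise,
collapsing the other points is a p-morphism onto a model that evaluates the copy
of $D_2$ in $D_2[a,b]$ as $\langle X \cap Y, Y\rangle$ does. Both cases are
contradictory. Symmetrically, using $D_2[b,a]$, we have
$\Spl \vdash (b \to z) \to a$. So $\Spl$ is a strict splitting gadget.

For a new atom $p$, let $\Gad = \Spl \cup \{a \to p,\ b \to p\}$. From
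$p \to z$ it derives $a \to z$, then $b$, then $p$. So $\Gad \vdash \De(p,z)$.
The formulae $\Sp(a,b,z)$, $a \to p$ and $b \to p$ do not derive $p$: take a
root satisfying no atom, below two maximal points satisfying $\{a,p\}$ and
$\{b,p\}$. Hence $\Gad \nvdash p$, by Lemma~\ref{lem:amalg}. Each atom of $\Gad$
is derivable or $\Gad$-equivalent to one of $a,b,z,p$, so $\Gad$ is a density
gadget for $(p,z)$. Proposition~\ref{prop:ipl} now applies.
\end{proof}

For $\Lang = \Horn[R]$, it is enough to check (1) and (2) on the members of $R$.
Horn clauses witness neither condition, and models of an instance pull back
along the substitution. So the criterion is decidable when $R$ is finite,
whatever the depth of its clauses.

For second-level schemata we can say more. Let $D = \bigwedge\Pi \to r$ be a
second-level clause that is not a theorem of $\IPL$. Call a set of atoms
\emph{closed} if it is a classical model of $\Pi$. Let $A$ be the least closed
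set, and $V$ the least closed set containing $r$. Thus $r \notin A$.

\begin{definition}
The clause $D$ is:
\begin{itemize}
\item \emph{branching} if there are sets $X$ and $Y$ with
$r \in Y \setminus X$ such that $Y$ and $X \cap Y$ are closed but $X$ is not;
\item \emph{escaping} if some $\bigwedge P \to q$ in $\Pi$ has
$q \notin V \cup P$;
\item \emph{flat} if it is neither branching nor escaping, and
$V = A \cup \{r\}$;
\item \emph{linear} if it is neither branching nor escaping, and
$V \neq A \cup \{r\}$.
\end{itemize}
\end{definition}

Only the atoms of $D$ matter to these conditions, so they are decidable.
Excluding theorems is harmless: every point of $W$ contains all the theorems in
the language, so removing them leaves $W$ unchanged up to isomorphism.

\begin{example}
\label{ex:shapes}
The clause $(p \to q) \to q$ is branching, with $X = \{p\}$ and $Y = \{q\}$. The
clause $(p \to q) \to p$ is linear, since $A = \emptyset$, $V = \{p,q\}$, and
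every set omitting $p$ is closed. The clause $((r \land p) \to q) \to r$ is
escaping but not branching.
\end{example}

\begin{theorem}[Second-level schemata]
\label{thm:second}
Let $R$ be a set of second-level clauses, none a theorem of $\IPL$, and let
$\Lang = \Horn[R]$.
\begin{enumerate}
\item If some member of $R$ is branching, then $\Val(\Lang) = \IPL$.
\item If none is branching and some member is escaping, then $\Val(\Lang)$ is
not closed under substitution.
\item If every member is flat, then $\Val(\Lang) = \CPL$.
\item If every member is flat or linear, and some member is linear, then
$\Val(\Lang) = \LC$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The sets $X$ and $Y$ in the definition of branching are classical models of
the clause, and they witness both conditions of Theorem~\ref{thm:ipl}.

(2) Suppose that $X$ and $Y$ are classical models of $\bigwedge\Pi \to r$ and
that $\langle X \cap Y, Y\rangle$ is not a model of it. Then $X \cap Y$ and $Y$
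are closed, and $r \notin X \cap Y$. So $r \in Y \setminus X$ and $X$ is not
closed, which means that the clause is branching. Hence condition (2) of
Theorem~\ref{thm:ipl} fails, and $\Val(\Lang) \neq \IPL$. By
Theorem~\ref{thm:main}, it now suffices to show that
$\lnot u \lor \lnot\lnot u$ is invalid.

Let $D \in R$ be escaping by way of $\bigwedge P \to q$. Then
$P \not\subseteq V$, as $V$ is closed. Form the instance $D(u)$ by substituting
$t$ for the atoms of $A$, $r$ for those of $V \setminus A$, $u$ for those of
$P \setminus V$, and $z$ for the rest. Assume $t$, $z \to u$ and $u \to r$.
Because $A$ and $V$ are closed, each member of $\Pi$ becomes derivable or
equivalent to $u \to z$, and the chosen member becomes equivalent to $u \to z$.
So $D(u)$ is equivalent to $(u \to z) \to r$ under these assumptions. Let
\[
  \BasC = \{t,\ u \to r,\ u' \to r,\ (u \land u') \to z,\ D(u),\ D(u')\}
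  \cup \{z \to y : y \in \At\}.
\]
This base does not derive $r$: take a root satisfying $\{t\}$ below two maximal
points satisfying $\{t,r,u\}$ and $\{t,r,u'\}$. By Lemma~\ref{lem:levels}, it
supports $\lnot(u \land u')$, $\lnot u \to r$ and $\lnot u' \to r$. It therefore
supports $(\lnot u \lor \lnot\lnot u) \to r$, and so does not support
$\lnot u \lor \lnot\lnot u$.

For the remaining parts we use an observation.
\begin{itemize}
\item[($\ddagger$)] If the set $T$ of atoms derived by $\Max \in W$ is a
classical model of $\Max$, then $\Max$ is a maximal point of $W$.
\end{itemize}
Indeed, if $\Max$ is $s$-maximal, it contains every clause of $\Lang$ true in
$T$, and in particular every $s \to y$. So its proper extensions derive all
atoms.

(3) A flat clause $D$ is equivalent to the Horn clause $\bigwedge A \to r$. The
Horn clause implies $D$, because $\Pi$ derives the atoms of $A$. Conversely,
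suppose that in a finite model of $D$ some point satisfies $A$ and refutes $r$,
and let $w$ be a maximal such point. The points strictly above $w$ satisfy $V$,
so their sets of atoms are closed, as $D$ is not escaping. The set $X$ of atoms
true at $w$ has $X \cap V = A$, so it is closed, as $D$ is not branching. Then
$\Pi$ holds at $w$, a contradiction. Thus every clause of $\Lang$ is equivalent
to a Horn clause, and ($\ddagger$) applies to every point of $W$. So
$\CPL \subseteq \Val(\Lang)$, and Example~\ref{ex:consistent} gives the
converse.

(4) Let $D \in R$ be linear. Form the instance $D(p,q)$ by substituting $t$ for
the atoms of $A$, $p$ for $r$, and $q$ for the rest. Assume $t$ and $q \to p$.
As $A$ is closed, each member of $\Pi$ becomes derivable or equivalent to
$p \to q$. As $A \cup \{r\}$ is not closed, the second case occurs. So $D(p,q)$
is equivalent to $(p \to q) \to p$ under these assumptions; the assumption $t$
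is not needed if $A = \emptyset$. It follows that $\{t,\ q \to p,\ D(p,q)\}$ is
a density gadget, and $\Val(\Lang) \subseteq \LC$ by Proposition~\ref{prop:lc}.
For the converse, we show that the points of $W$ above any $s$-maximal $\Max$
form a chain.

\emph{The base $\Max$ has a linear model refuting $s$.} By the strong
completeness of $\LC$, it suffices to prove this for each finite subset of
$\Max$. Take a finite model of that subset in which $s$ fails somewhere. List
its points as $w_1,\dots,w_k$, so that every initial segment is upward closed.
Let $X_j$ be the set of atoms true at all of $w_1,\dots,w_j$, with $X_0 = \At$.
The sets $X_k \subseteq \dots \subseteq X_1$ form a linear model in which $s$
fails at the root. It satisfies the Horn clauses that the original model
satisfies.

Suppose that it refutes an instance of a member $\bigwedge\Pi \to r$ of $R$ that
the original model satisfies. Pulling back along the substitution, we may assume
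that this is the member itself. Then, for the least $j$ with $r \notin X_j$, the
sets $X_0,\dots,X_j$ are closed. So $V \subseteq X_{j-1}$, and $r$ fails at
$w_j$. The points strictly above $w_j$ satisfy $V$, so their sets of atoms are
closed, as the clause is not escaping. The set $X$ of atoms true at $w_j$ has
$X \cap V = X_j \cap V$, which is closed. So $X$ is closed, as the clause is not
branching. Thus $\Pi$ holds at $w_j$ while $r$ fails, a contradiction.

\emph{The extensions of $\Max$ form a chain.} Fix a linear model of $\Max$
refuting $s$, and let $v(p)$ be the set of its points that satisfy $p$. These
sets are linearly ordered by inclusion. By maximality, $\Max$ contains every
clause of $\Lang$ true throughout the model.

Suppose first that $\Max$ derives some atom $t$, or that $D$ can be chosen with
$A = \emptyset$. If $v(p) \subseteq v(q)$, then $\Max$ contains $p \to q$.
Otherwise it contains $q \to p$ and $D(p,q)$, so it derives $(p \to q) \lra q$.
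By induction, every clause is derivable from $\Max$ or $\Max$-equivalent to an
atom. A point of $W$ contains each clause of $\Lang$ that it derives. So the
points above $\Max$ are ordered exactly as their sets of derivable atoms are.
These sets are upward closed in the total preorder $v(p) \subseteq v(q)$, and so
they form a chain.

In the remaining case, $\Max$ derives no atom and every linear member of $R$ has
$A \neq \emptyset$. Instances of linear members are then true in the classical
model $\emptyset$, because their antecedents are false there. The other clauses
of $\Max$ are equivalent to Horn clauses with non-empty antecedents, so they are
true there too. By ($\ddagger$), $\Max$ is a maximal point of $W$.
\end{proof}

So Jankov's logic cannot be obtained by adding single second-level rules to
$\Horn$. It can be obtained from a clause that packages three of them together:
\[
  J(p,q,r,z) \;=\; ((p \to q) \to r) \land (q \to p) \land ((q \to z) \to q).
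\]
A base may use this clause to discharge the hypothesis $p$ in a derivation of
$q$, but only by accepting commitments that make $p$ and $q$ classically true.

\begin{theorem}
\label{thm:jankov}
If $\Lang = \Horn[\{J(p,q,r,z)\}]$, then $\Val(\Lang) = \KC$.
\end{theorem}

\begin{proof}
The base $\{t,\ q \to p,\ J(t,p,t,q)\}$ is a density gadget. The base
\[
  \{z \to a,\ z \to b,\ (a \land b) \to z,\ J(a,z,b,o),\ J(b,z,a,o)\}
\]
derives $\Sp(a,b,z)$. It derives neither $a$ nor $b$, as is shown by the
four-point model whose points satisfy $\emptyset$, $\{a\}$, $\{b\}$ and
$\{a,b,z\}$, ordered by inclusion. So $\Val(\Lang) \subseteq \KC$, by
Proposition~\ref{prop:kc}.

For the converse, every formula $\lnot\chi \lor \lnot\lnot\chi$ is derivable
from the formulae $\lnot x \lor \lnot\lnot x$ for the atoms $x$ of $\chi$. So
let $\Max$ be $s$-maximal, and suppose that
$\Max \not\models \lnot\lnot x$. We show that $\Max \models \lnot x$. Some
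$\Max' \supseteq \Max$ in $W$ satisfies $\lnot x$. It derives $x \to y$ for all
$y$ and does not derive $x$. By Lemma~\ref{lem:full}, $\Max$ therefore has a
classical model $T$ with $x \notin T$.

Take any model of $\Max$ in which $s$ fails somewhere. Add a greatest point
satisfying exactly $T$, and make the atoms outside $T$ false everywhere. We
claim that the result is still a model of $\Max$. Horn clauses are preserved,
since their classical models are closed under intersection. If
$J(p,q,r,z) \in \Max$, then its truth in $T$ gives $q \in T$, and hence
$p,r \in T$. So its first two conjuncts are preserved, by Lemma~\ref{lem:full},
and so is the third if $z \in T$. If $z \notin T$, then $q \to z$ fails at the
greatest point, hence everywhere, and the third conjunct holds vacuously.

The new model still refutes $s$, and it satisfies $x \to y$ for every $y$. By
maximality, $\Max$ contains all of these clauses. Hence $\Max \models \lnot x$.
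\end{proof}

\begin{corollary}
\label{cor:four}
A consistent logic equals $\Val(\Lang)$ for some language $\Lang$ if and only if
it is $\IPL$, $\KC$, $\LC$ or $\CPL$.
\end{corollary}

\begin{proof}
If $\Val(\Lang)$ is a logic, it equals $\Log(\Lang)$, and
Theorem~\ref{thm:main} applies. The four languages listed in the introduction
realise the four logics, by Theorem~\ref{thm:second}, Example~\ref{ex:shapes}
and Theorem~\ref{thm:jankov}.
\end{proof}

\section{Extensions and Open Questions}
\label{sec:extensions}

Sandqvist's two logics are the ends of a chain of four. Over a language that
contains the Horn clauses, the logic is classical unless density can be
expressed, and the valid formulae are exactly the intuitionistic ones as soon as
strict splitting can be. The ability to discharge a hypothesis is not by itself
what makes the difference. The schemata $(p \to q) \to p$ and $(p \to q) \to q$
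both discharge one, yet the first gives $\LC$ and the second gives $\IPL$. Three
questions remain.

The first concerns languages whose valid formulae are not closed under
substitution, such as the one generated by $((r \land p) \to q) \to r$.
Theorem~\ref{thm:main} classifies the least logic containing $\Val(\Lang)$. One
may instead ask for the greatest logic contained in it, as Stafford et
al.~\cite{Stafford2025} do for their semantics. We have not classified these
logics, and our argument gives no reason to expect only four.

The second concerns the finite second-order programs
of~\cite{Gheorghiu2026,SupportSearch}, which our theorems do not cover. The
proof depends on being able to copy a rule to new atoms without affecting the
old ones, and on collecting infinitely many copies in one base. A quantified
clause constrains all atoms at once, and a finite program cannot contain
arbitrary infinite families. It would be interesting to know which logics arise
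from languages between the second-order Horn and hereditary Harrop languages.

The third is operational. For $\IPL$, support in a given finite second-order
program is the success of a goal-directed query~\cite{Gheorghiu2026}.
Corollary~\ref{cor:four} says for which other logics one should seek a
comparable account, as long as the support clauses are kept and only the
quantifier-free language is varied. Besides classical logic, they are $\LC$ and
$\KC$, and Section~\ref{sec:languages} supplies a programming language for each.

\end{document}
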